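# A Short Proof of Periodicity for Myopic Best Response Against Hedge

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Mu showed that when the Hedge algorithm faces the myopic best response in a $2\times2$ zero-sum game repeated $T$ times, the play enters a cycle of explicit length after $o(T)$ stages. Their proof extracts the times at which the state crosses a threshold and studies an auxiliary sequence along those times. This paper gives a direct proof. The state is eventually confined to a half-open interval, and modulo the length of this interval both actions move the state by the same amount. These two facts yield the whole theorem, including the least period of both the state sequence and the action sequence.

**Key Words:** Repeated games, Hedge algorithm, Myopic best response, Periodicity

## 1 Introduction

Learning algorithms are now common opponents in games, so it is useful to know what happens when a player can predict such an algorithm and respond to it. A basic test case is the *Hedge-myopic system*, in which one player runs Hedge [2] and the other maximizes the payoff of the current stage.

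For $2\times2$ zero-sum games with integer losses, Guo and Mu [5, Theorem 1] showed that this system is periodic after $o(T)$ stages and gave its least period. Their complete proof is in [6, Section 4] and uses three lemmas. The first finds the period of an auxiliary sequence. The second locates, by cases, a time at which the state crosses a threshold upward. The third describes the play between successive crossings, matches the crossing states with the auxiliary sequence, and converts a number of crossings into a number of stages. For $n\times n$ games, Guo, Mu and Yang [7] proved eventual periodicity under further assumptions, using a Kullback-Leibler potential and the pigeonhole principle. That argument gives neither the value of the period nor the entry time.

The mechanism used below is classical in other fields. The state recursion is that of a single-loop sigma-delta modulator with constant input, whose description as a rotation of an invariant interval is standard [3, 4]. Its integer form is the Cayley graph construction of Christoffel words [1, Section 1.2]. Two ingredients also appear in [5]. Lemma 2 there combines a congruence with an interval bound for the auxiliary sequence, and Lemma 5(2) records our interval in the special case of threshold zero, after the main theorem has been proved.

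The contribution of this paper is to establish the interval first, for every threshold, and to use its length as the modulus. The crossing times, the auxiliary sequence and the conversion between time scales then disappear, as does the ordering assumption on the two step sizes. We also prove that the actions have no shorter period than the states. In [6] this is inferred from the fact that the state determines the action, which by itself shows only that a period of the states is a period of the actions. No result from the cited works is used in the proof.

Section 2 fixes the model, Section 3 derives the state recursion, Section 4 proves the theorem, and Section 5 concludes.

## 2 Problem Formulation

The setting is that of [5]. Player X chooses a row and player Y chooses a column, $L$ or $R$, of a fixed integer matrix

$$A=\begin{pmatrix}a_{11}&a_{12}\\a_{21}&a_{22}\end{pmatrix},$$

and X pays the selected entry to Y. Neither player has a dominant action, and the actions are labelled so that

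$$\delta_1=a_{11}-a_{12}>0,\qquad \delta_2=a_{21}-a_{22}<0,$$
$$\Delta_1=a_{11}-a_{21}>0,\qquad \Delta_2=a_{12}-a_{22}<0.$$

Write $p=|\Delta_1|$, $q=|\Delta_2|$ and $\mu=\min\{p,q\}$. Let $e_1=e_L=(1,0)^\top$ and $e_2=e_R=(0,1)^\top$.

At stage $t=1,\dots,T$, player X uses the Hedge strategy

$$x_{i,t}=\frac{\exp\left(-\eta\sum_{\tau<t}e_i^\top Ay_\tau\right)}{\sum_{j=1}^2\exp\left(-\eta\sum_{\tau<t}e_j^\top Ay_\tau\right)},\qquad i=1,2. \tag{1}$$

Player Y picks $y_t\in\{e_L,e_R\}$ to maximize $x_t^\top Ay_t$, with ties resolved in favor of $L$ as in [5].

The learning rate $\eta>0$ has order $T^{-1/2}$, the usual choice being $\sqrt{8\ln 2/T}$. In [5] this is written $\eta=O(\sqrt{1/T})$ and used in the form $1/\eta=O(\sqrt T)$. Our proof works for every $\eta>0$, and the rate matters only in estimating the entry time.

A positive integer $k$ is a *period* of a finite sequence $z_a,\dots,z_b$ if $z_{t+k}=z_t$ for $a\le t\le b-k$.

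## 3 Method: The State Modulo $p+q$

Following [5], define the *state* as the difference between the cumulative losses of the two rows:

$$s_t=\sum_{\tau<t}(e_2-e_1)^\top Ay_\tau,\qquad 1\le t\le T+1.$$

Thus $s_1=0$, action $L$ lowers the state by $p$, and action $R$ raises it by $q$. Formula (1) gives $x_{2,t}=x_{1,t}e^{-\eta s_t}$, so the advantage of $L$ over $R$ is

$$x_t^\top A(e_L-e_R)=x_{1,t}\left(\delta_1-|\delta_2|e^{-\eta s_t}\right).$$

This is nonnegative exactly when $s_t\ge s^*$, where

$$s^*=\frac1\eta\ln\frac{|\delta_2|}{\delta_1}. \tag{2}$$

The system therefore evolves by

$$(y_t,\,s_{t+1})=\begin{cases}(e_L,\ s_t-p),&\text{if } s_t\ge s^*;\\(e_R,\ s_t+q),&\text{if } s_t<s^*.\end{cases} \tag{3}$$

Since $-p\equiv q\pmod{p+q}$, the two moves agree modulo $p+q$. Hence, whichever actions are taken,

$$s_{t+k}-s_t\equiv kq\pmod{p+q}. \tag{4}$$

## 4 Periodicity of the Hedge-Myopic System

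Set

$$T_s=\left\lfloor\frac{|s^*|}{\mu}\right\rfloor+1,\qquad T^*=\frac{p+q}{\gcd(p,q)}=\frac{\operatorname{lcm}(p,q)}{p}+\frac{\operatorname{lcm}(p,q)}{q}.$$

**Theorem 1.** *If $T\ge T_s+2T^*$, then the action sequence $y_{T_s},\dots,y_T$ and the state sequence $s_{T_s},\dots,s_{T+1}$ both have least period $T^*$. If $\eta T\to\infty$, then $T_s=o(T)$, so this conclusion holds for all large $T$. In particular, $T_s=O(\sqrt T)$ when $\eta$ has order $T^{-1/2}$.*

The condition $T\ge T_s+2T^*$ only ensures that the sequences are long enough to display their least period. The proof needs one lemma.

**Lemma 2.** *For $T_s\le t\le T+1$, we have $s^*-p\le s_t<s^*+q$.*

*Proof.* Note that $t\mu>|s^*|$.

If $L$ was played before time $t$, then by (3) its last use left the state at least $s^*-p$, and the state has only risen since. Otherwise $s_t+p=(t-1)q+p\ge t\mu>s^*$. This gives the lower bound.

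If $R$ was played before time $t$, then its last use left the state below $s^*+q$, and the state has only fallen since. Otherwise $s_t-q=-(t-1)p-q\le-t\mu<s^*$. This gives the upper bound. □

*Proof of Theorem 1.* By (2), $T_s=O(1+1/\eta)$, which gives both estimates of $T_s$.

Let $T_s\le t<t+k\le T+1$. Lemma 2 gives $|s_{t+k}-s_t|<p+q$, so by (4),

$$s_{t+k}=s_t\iff (p+q)\mid kq\iff T^*\mid k, \tag{5}$$

where the last step uses $\gcd(p+q,q)=\gcd(p,q)$. Thus the states have least period $T^*$. By (3), $T^*$ is also a period of the actions.

Suppose the actions had a period $k<T^*$. Equal actions move the state equally, so $s_{t+k}-s_t$ equals a constant $d$ for $T_s\le t\le T+1-k$. Since $T\ge T_s+2T^*$, this range covers a full cycle of states. Taking $s_t$ to be the largest state in the cycle gives $d\le0$, and taking the smallest gives $d\ge0$. So $d=0$, contradicting (5). □

**Remark 1.** The same argument identifies the exact start of the cycle. The proof of Lemma 2 shows that $s_t\in[s^*-p,\,s^*+q)$ whenever

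$$(t-1)q\ge s^*-p\quad\text{and}\quad-(t-1)p<s^*+q. \tag{6}$$

These conditions are also necessary, because $-(t-1)p\le s_t\le(t-1)q$. Hence the least $t\ge1$ satisfying (6) can replace $T_s$ in Theorem 1. No earlier time can, since the earlier states lie outside the interval containing the cycle.

**Remark 2.** Some lower bound on $\eta$ is unavoidable. If $|\delta_2|>\delta_1$ and $\eta$ is so small that $s^*\ge qT$, then Y plays $R$ throughout and no state repeats.

**Example 4.1.** Consider the game used in [5]:

$$A=\begin{pmatrix}1&0\\-1&3\end{pmatrix},\qquad T=700,\qquad \eta=\sqrt{8\ln2/T}.$$

Here $p=2$, $q=3$ and $s^*\approx15.58$, so $T^*=5$ and $T_s=8$. The interval of Lemma 2 contains the integers $14,\dots,18$, and (6) first holds at $t=6$. Indeed, after $0,3,6,9,12$, the states repeat the block $15,18,16,14,17$, with actions $R,L,L,R,L$. Modulo $5$ this block reads $0,3,1,4,2$, advancing by $3$ at every stage.

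Finally, suppose $\delta_1=-\delta_2$. Then $s^*=0$ and $T_s=1$, so the play is periodic from the first stage and $-p\le s_t<q$ throughout. This recovers parts (1) and (2) of [5, Lemma 5] with no further argument.

## 5 Conclusion and Future Work

The periodicity theorem of Guo and Mu follows from one interval bound and one congruence. The bound makes the residue of the state modulo $p+q$ determine the state, and that residue advances by a fixed amount at each stage. A natural next question is which of the $n\times n$ games in [7] admit a similar description, with a lattice in place of the modulus. Such a description could give their periods explicitly.
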